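# Congestion Collapse and the Critical Threshold Step in Distributed Status Updates with a Fixed Contention Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large remote control systems must schedule status updates without collecting the status of every terminal. To reduce the Urgency of Information (UoI) in this setting, Zheng, Zhou and Niu proposed a CSMA/CA scheme in which a terminal contends when its update index exceeds a common threshold. Channel feedback moves the threshold by a step $\Delta J$. This paper asks whether the threshold rises fast enough to end congestion. We consider $N$ Gaussian random walks with parameters and context weights bounded above and below, a fixed number $K$ of sub-channels, a fixed contention window $W>K$, and steps between $N^{-O(1)}$ and $O(N\ln N)$. For $\Delta J=o(N)$, which includes the step originally used, the long-run average UoI is $(W/(W-1))^{N+o(N)}$ from every initial state. This is the same exponent as with no threshold at all. For identical terminals with mean weight $\bar\omega$ and increment variance $\sigma^2$, there is a sharp transition at $\Delta J_{\rm c}=2(N/K)\bar\omega\sigma^2\ln N$. At $\Delta J=\chi\Delta J_{\rm c}$ with fixed $0<\chi<1$, the UoI is $\exp(N^{1-\chi+o(1)})$, and we determine the leading constant of its logarithm. For fixed $\chi\ge1$, the UoI is $N^{1+o(1)}$, within a factor $N^{o(1)}$ of the best centralized scheduler.

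## I. Introduction

In vehicular and industrial networks, many terminals report their status over a few wireless channels, and the cost of an estimation error depends on the situation of the terminal. The Urgency of Information (UoI) [1] measures this cost by the squared error multiplied by a context-aware weight. With $N$ terminals, the centralized index policy of [1] achieves an average UoI of $O(N)$, but it needs the current error of every terminal. The same paper therefore gives a decentralized version based on Carrier Sense Multiple Access with Collision Avoidance (CSMA/CA). Terminals whose index exceeds a common threshold contend for the channel. The threshold is raised by $\Delta J$ when the channel looks crowded, and lowered by $\Delta J$ when a sub-channel is idle. This version is evaluated in [1] by simulation only.

Congestion in random access has a long history. ALOHA can be bistable [2], and feedback control of the access probability can stabilize it [3]. For status updates, Yavascan and Uysal [4] analyze a static age threshold with an access probability of order $1/N$, and show that the distribution of the number of contenders can have two peaks. Chen, Liao and Saeedi Bidokhti [5] combine a static error threshold with stabilized ALOHA, and derive an error of about $e\sigma^2N/6$ under approximating assumptions. Event thresholds in contention networks are studied in [6] through a decoupled Markov model, and adaptive access for event-triggered control loops is proposed in [7]. Fresh-CSMA [8] has long-run guarantees with continuous backoff timers, and per-frame collision bounds with discrete ones. More recently, [9] adapts the access probability to the number of terminals above an age threshold, and [10] proves metastability of exponential backoff with fixed parameters. To our knowledge, no long-run bound is known for the scheme of [1], in which the backoff rule is fixed and only the threshold controls the load.

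This scheme has a particular difficulty. During a run of collisions, the threshold grows linearly in time. So does the typical index, because it is the square of a random walk. The threshold may therefore never overtake the terminals. The expected number of contenders tends to a constant $\mu$, which we call the *congestion level*. We show that this number governs the performance.

The contributions are as follows. They hold for Gaussian increments, bounded parameters, fixed $W>K$, and $N^{-O(1)}\le\Delta J\le O(N\ln N)$, and they use no decoupling approximation. Write $\beta=\ln\frac{W}{W-1}$.

1. The average UoI is at most $\exp((1+o(1))\max\{\beta\mu,\ln N\})$.
2. If $\mu/\ln^3N\to\infty$, the average UoI equals $\exp((1+o(1))\beta\mu)$ from every initial state. It is exponentially large in $\mu$ in all but a vanishing fraction of slots.
3. The step used in [1] gives a UoI exponential in $N$. The same scheme with a suitable step of order $N\ln N$ gives $N^{1+o(1)}$. For identical terminals, the critical step is determined with its leading constant.

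Section II gives the model. Section III proves the upper bound, and Section IV proves the matching lower bound. Section V applies them to the choice of the step, and Section VI concludes.

## II. System Model

### A. Status Dynamics and Scheduling Scheme

The estimation error of terminal $i$ evolves as
$$Q_{i,t+1}=(1-D_{i,t})Q_{i,t}+A_{i,t},\qquad A_{i,t}\sim\mathcal N(0,\sigma_i^2),$$
where $D_{i,t}$ indicates a delivery in slot $t$. The UoI of the system is $F_t=\frac1N\sum_i\omega_{i,t}Q_{i,t}^2$. Let $\overline F$ and $\underline F$ be the upper and lower limits of $\frac1n\sum_{t<n}\mathrm E[F_t]$ as $n\to\infty$. The initial errors and threshold are arbitrary real numbers.

Algorithm 1 of [1] uses the update index
$$J_{i,t}=\Big(\bar\omega_i\Big(\frac1{p_i\pi_i}-1\Big)+\omega_{i,t+1}\Big)p_iQ_{i,t}^2 .$$
Here $\bar\omega_i$ is the mean weight, $p_i$ is the probability that the channel is good, and $\pi_i$ is a target scheduling frequency. Each slot proceeds as follows.

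1. Terminal $i$ is *active* if $J_{i,t}>J_{{\rm th},t}$. Each active terminal picks one of the mini-slots $1,\dots,W$ uniformly.
2. The first $K$ occupied mini-slots each claim a sub-channel. A terminal delivers if it is alone on a sub-channel and its channel is good.
3. If fewer than $K$ mini-slots are occupied, the threshold falls by $\Delta J$. If the $K$-th occupied mini-slot has a number smaller than $K(W+1)/(K+1)$, the threshold rises by $\Delta J$. Otherwise it is unchanged.

We let $N\to\infty$ under the following assumptions, where $C_0$ is a fixed constant.

- **(A1)** The integers $W>K\ge1$ are fixed.
- **(A2)** All increments, channel states and mini-slot choices are independent. The weights are independent of them and otherwise arbitrary. The numbers $\sigma_i,p_i,\bar\omega_i,\omega_{i,t}$ and $N\pi_i$ lie in $[1/C_0,C_0]$.
- **(A3)** $N^{-C_0}\le\Delta J\le C_0N\ln N$.

The water-filling frequencies of [1] satisfy the condition on $N\pi_i$ whenever the other parameters are so bounded. We condition on the weights throughout, and all estimates are uniform in them.

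**Definition 1.** With $Z$ standard Gaussian, the *congestion level* is
$$\mu=\sum_{i=1}^Nq_i,\qquad q_i=\mathrm P\Big\{\frac{\bar\omega_i\sigma_i^2}{\pi_i}Z^2>\Delta J\Big\}.$$

### B. Normalization

The letters $c,C$ denote positive constants that may depend on $K,W,C_0$ and on fixed small parameters such as $\epsilon$. All statements are for sufficiently large $N$. Put
$$Y_{i,t}=\sqrt{\frac{\bar\omega_i}{N\pi_i}}\,Q_{i,t},\qquad B_t=\frac{J_{{\rm th},t}}N,\qquad \gamma=\frac{\Delta J}N,\qquad V_t=\max\Big\{|B_t|,\max_iY_{i,t}^2\Big\}.$$
The normalized increments $\xi_{i,t}$ have variances $s_i^2\in[c,C]$, and $q_i=\mathrm P\{s_i|Z|>\sqrt\gamma\}$. Moreover,
$$\frac cN\max_iY_{i,t}^2\le F_t\le CV_t. \tag{1}$$

Since $J_{i,t}/N=(1+O(1/N))Y_{i,t}^2$, there is a constant $\kappa$ with the following property. Let $b_t=\sqrt{\max(B_t,0)}$ and $b_t^\pm=(1\pm\kappa/N)b_t$. Terminal $i$ is active if $|Y_{i,t}|>b_t^+$, and inactive if $|Y_{i,t}|<b_t^-$. If $B_t<0$, all terminals are active.

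Write $G_i(t,t')=\sum_{j=t}^{t'-1}\xi_{i,j}$. We call $Y_{i,t}+G_i(t,\cdot)$ the *free continuation* from slot $t$. It equals the true error until the next delivery.

Let $M_t$ be the number of active terminals. A slot is *empty* if $M_t=0$. In an empty slot the threshold falls, and $V_t\le2B_t$. A slot is *jammed* if each of the first $K$ mini-slots is picked at least twice. In a jammed slot nobody delivers, and the threshold rises because $W>K$.

**Lemma 1.** Conditionally on the past:

(a) the threshold fails to rise with probability at most $Ke^{-\beta M_t}$;

(b) each given active terminal delivers with probability at least $ce^{-\beta M_t}$;

(c) a given set of $m$ active terminals fails to jam the slot with probability at most $K(1+m)e^{-\beta m}$.

*Proof.* A given mini-slot is avoided by $m$ terminals with probability $e^{-\beta m}$, and is picked exactly once with probability at most $me^{-\beta m}$. Union bounds over the first $K$ mini-slots give (a) and (c). For (b), let the terminal be alone in the first mini-slot with a good channel. ∎

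### C. Probabilistic Tools

An event holds *with overwhelming probability* (w.o.p.) *in $x$* if, for every fixed $a$ and all large $N$, it fails with probability at most $x^{-a}$, uniformly in $x\ge N$ and in the initial state. Such events can be intersected over $x^{O(1)}$ choices. All lemmas can be restarted at stopping times. We use four standard facts.

**(T1)** Let $I_j$ be indicators with conditional probabilities $P_j$ given the past. Except with probability $2e^{-x}$, for all $n$,
$$\sum_{j\le n}I_j\le2\sum_{j\le n}P_j+x,\qquad \sum_{j\le n}P_j\le2\sum_{j\le n}I_j+2x .$$
This is the maximal inequality for the supermartingales $\exp\sum(I_j-(e-1)P_j)$ and $\exp\sum((1-e^{-1})P_j-I_j)$. For independent indicators with total mean $m$, we also use Chernoff bounds, including $\mathrm P\{\sum I_j\ge k\}\le(em/k)^k$.

**(T2)** A sum of $j$ increments falls in a given interval of length $d$ with probability at most $Cd/\sqrt j$. Also, $|y+\xi_{i,t}|$ is stochastically increasing in $|y|$.

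**(T3)** W.o.p. in $x$, $|G_i(t,t')|\le(\ln x)^{2/3}\sqrt{t'-t}$ for all $i$ and all $t<t'$ in a given interval of length $x^{O(1)}$. On this event, $|Y_i|$ grows by at most $(\ln x)^{2/3}\sqrt j$ in $j$ slots. If the terminal delivers during these slots, its final value of $|Y_i|$ is at most this amount.

**(T4)** (Cameron–Martin.) Let $X$ be a Gaussian walk with step variance $s^2$. Let $\phi$ be a deterministic path with $\phi_0=0$ and $\|\phi\|^2=\sum_j(\phi_{j+1}-\phi_j)^2$. The log-likelihood ratio between $X-\phi$ and $X$ is Gaussian under either law, with variance $\|\phi\|^2/s^2$ and mean $\pm\|\phi\|^2/(2s^2)$. For a set of paths $E=-E$,
$$\mathrm P\{X-\phi\in E\}\ge e^{-\|\phi\|^2/(2s^2)}\,\mathrm P\{X\in E\}.$$

## III. Upper Bound on the UoI

In this section, we show that a large value of $V_t$ is halved quickly. The threshold first rises at almost full speed until an empty slot occurs. It then falls at almost full speed without starting a new jam. Fix $\epsilon\in(0,1]$.

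### A. Rise of the Threshold

By Lemma 1, a nonempty slot that fails to raise the threshold is at most a constant times as likely as a delivery. Deliveries of large errors are rare, because such errors take long to build up.

**Lemma 2.** Let $r,x\ge1$. Except with probability $CNe^{-x}$, the following hold for all $n$.

(a) At most $CN(n/r+x)$ deliveries before slot $n$ have $Y_{i,t}^2\ge r/4$.

(b) At most $C(Nn/r+Nx+e^{-\beta N}n)$ slots before $n$ are nonempty, have $V_t>r$, and fail to raise the threshold.

*Proof.* See Appendix A. ∎

### B. Descent of the Threshold

A falling threshold could meet a cluster of terminals and start a new jam. The next lemma excludes this at all levels above $N^{1+\epsilon}$. For $\rho\ge N^{1+\epsilon}$, put
$$\delta=\frac\epsilon{20},\quad \ell=\ln\rho,\quad \tau(\rho)=\Big\lceil\frac\rho{\ell^{3/2}}\Big\rceil,\quad d=\rho^\delta+\frac{4\kappa\sqrt\rho}N,\quad k=\Big\lceil\frac{\delta\ell}{2\beta}\Big\rceil .$$
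Note that $N\le\rho^{1-10\delta}$, $\gamma\le C_0\ell$, and $1/\gamma\le\rho^{O(1)}$.

**Lemma 3.** Let $t\ge\tau(\rho)$. W.o.p. in $\rho$, if slot $t$ is empty and $\rho/4\le B_t\le3\rho$, then at most $k$ terminals have $|Y_{i,t}|\ge b_t-d$.

*Proof.* See Appendix B. ∎

**Lemma 4.** Let $t\ge\tau(\rho)$. W.o.p. in $\rho$, the following holds if slot $t$ is empty and $\rho\le B_t\le2\rho$. The first later empty slot $t'$ with $B_{t'}\le\rho/2$ satisfies $t'\le t+2\rho/\gamma$, and $B\ge\rho/4$ throughout $[t,t']$.

*Proof.* See Appendix C. ∎

### C. Halving Time

Suppose that $V_0\le R$, and put $T_0=\lceil R/\gamma\rceil$. Let $\theta$ be the first slot with $V_t\le R/2$. Let $t_*$ be the first slot $t\ge T_0$ that is empty or has $V_t\le R/2$.

**Lemma 5.** If $R\ge8N^{1+\epsilon}$, then w.o.p. in $R$:

(a) $B_t\ge\gamma[(1-CN^{-\epsilon})t-4T_0]$ for all $t\le t_*$;

(b) $\theta\le7t_*$;

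(c) for every $R'\ge R$, at most $CR'/\gamma$ slots before $\theta$ have $V_t\le R'$.

*Proof.* See Appendix D. ∎

It remains to bound $t_*$, which is where the congestion level enters. Put
$$\Lambda=\max\{\beta\mu,\ln N\},\qquad R_*=8e^{(1+\epsilon)\Lambda}.$$

**Lemma 6.** There is $a>0$, depending only on $\epsilon$ and $W$, with the following property. For every fixed $\alpha\in(0,1)$ and all large $N$, if $R\ge R_*$, $V_0\le R$ and $T=\lceil R^{1+\alpha}\rceil$, then $\mathrm P\{\theta>14T\}\le R^{-a}$.

*Proof.* See Appendix E. ∎

### D. Performance Analysis

**Theorem 1.** Under (A1)–(A3), from every initial state,
$$cN\le\underline F\le\overline F\le\exp\big((1+o(1))\max\{\beta\mu,\ln N\}\big).$$
The lower bound holds for every scheduler with at most $K$ deliveries per slot.

*Proof.* In $\lfloor N/(2K)\rfloor$ slots, at least $N/2$ terminals have no delivery. By (T2), for small $c$, on average at most $N/4$ free continuations over these slots end within $c\sqrt N$ of zero. This gives the lower bound.

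For the upper bound, we use a drift argument over random epochs, in the manner of [11]. Take $\alpha<\min\{1/4,a/12\}$ and $\nu=2+4\alpha$. An epoch that starts with $V=R\ge R_*$ lasts $\min\{\theta,14T\}$ slots. An epoch that starts with $V<R_*$ lasts $\lceil R_*\rceil$ slots, and for it we set $R=R_*$.

Let $V^*$ be the maximum of $V$ over the $14T$ slots from the start of the epoch, including both endpoints. The threshold moves by at most $14\gamma T$, and $|Y_i|$ grows by at most $2\max_t|G_i(0,t)|$. Gaussian maximal inequalities thus give $\|V^*\|_{L^6}\le R^{1+2\alpha}$.

In an epoch of the first kind, Lemma 6 and the Cauchy–Schwarz inequality give
$$\mathrm E\Big[V_{\rm next}^\nu+\sum_{\rm epoch}V_t\Big]\le(R/2)^\nu+R^{-a/2+\nu(1+2\alpha)}+14TR^{1+2\alpha}\le R^\nu .$$
In an epoch of the second kind, the left side is at most $2R_*^{2+10\alpha}$. At most $n/R_*+1$ such epochs start before slot $n$. Summing over the epochs that start before slot $n$ yields
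$$\sum_{t<n}\mathrm E[V_t]\le V_0^\nu+2(n/R_*+1)R_*^{2+10\alpha}.$$
By (1), $\overline F\le CR_*^{1+10\alpha}$. Since $\alpha$ and $\epsilon$ can be arbitrarily small, the theorem follows. ∎

## IV. Congestion Collapse

In this section, we show that the upper bound is attained when $\mu/\ln^3N\to\infty$. Fix $\epsilon\in(0,1)$ and put $H=\lfloor e^{(1-\epsilon/2)\beta\mu}\rfloor$.

### A. Onset of a Jam

A long jam needs only $O(\ln N)$ terminals to start it. If they cross the threshold together and block the channel for a polynomial time, the other terminals take over.

**Lemma 7.** Suppose that $\mu/\ln N\to\infty$ and $V_0\le N^2$. With probability at least $e^{-C\ln^3N}$, every slot in $[N^2,H]$ is jammed.

*Proof.* See Appendix F. ∎

### B. Performance Analysis

**Theorem 2.** Assume (A1)–(A3) and $\mu/\ln^3N\to\infty$. From every initial state,
$$\ln\underline F\sim\ln\overline F\sim\beta\mu .$$
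Moreover, for every fixed $\epsilon'\in(0,1)$ there is $c>0$ such that, for large $N$,
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathrm P\big\{F_t\le e^{(1-\epsilon')\beta\mu}\big\}\le e^{-c\mu}. \tag{2}$$

*Proof.* By Theorem 1, it suffices to prove (2). Take $\epsilon=\epsilon'/2$ and $R=e^{(1-\epsilon)\beta\mu}$. Call a slot *low* if $V_t\le R$.

Start from a low slot. Apply Lemma 5, with its parameter $\epsilon$ equal to $1/2$, successively at those levels $R,R/2,R/4,\dots$ that exceed $N^2$. There are $O(N)$ levels, and the total failure probability is $o(1)$. By part (c), at most $CNR/\gamma$ low slots precede the first slot with $V\le N^2$.

If such a slot occurs, apply Lemma 7 there. On the event of that lemma, the threshold $j$ slots later is at least $-N^2+\gamma(j-2N^2)$ for $j\le H$. So at most $CR/\gamma$ of these slots are low.

Hence, from any low slot, with probability at least $p_0=e^{-C\ln^3N}$, at most $n_0=\lceil CNR/\gamma\rceil$ of the next $H$ slots are low. Restarting after every $n_0$ low slots shows that any $H$ consecutive slots contain more than $jn_0$ low slots with probability at most $(1-p_0)^j$. The expected long-run fraction of low slots is therefore at most
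$$\frac{n_0}{p_0H}=\exp\big(-\epsilon\beta\mu/2+O(\ln^3N)\big).$$

Now consider a slot that is not low but has $F_t\le R^{1-\epsilon}$. By (1), $\max_iY_{i,t}^2\le CNR^{1-\epsilon}<R$, so $|B_t|>R$. We treat the two signs separately.

Put $\Psi_t=2^{\max(-B_t,0)/\gamma}$. All terminals are active when $B_t<0$, so Lemma 1(a) gives $\mathrm E[\Psi_{t+1}]\le\frac34\mathrm E[\Psi_t]+4$. The fraction of slots with $B_t<-R$ is thus at most $16\cdot2^{-R/\gamma}$.

If $B_t>R$, put $u=\lceil R^{1-\epsilon/2}\rceil$, so that $B\ge R/2$ on $[t-u,t]$. Any delivery by terminal 1 in $[t-u,t)$ then has $Y_1^2\ge R/4$. By Lemma 2(a), this occurs for a long-run fraction at most $CNu/R$ of the slots $t$. Otherwise, the free continuation of terminal 1 from $t-u$ ends within $\sqrt{CNR^{1-\epsilon}}$ of zero. By (T2), this has probability at most $C\sqrt NR^{-\epsilon/4}$.

All these fractions are at most $e^{-c\mu}$, and $R^{1-\epsilon}\ge e^{(1-\epsilon')\beta\mu}$. ∎

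## V. Choice of the Threshold Step

Below, $F$ stands for either $\underline F$ or $\overline F$, and (A1)–(A3) remain in force.

### A. Small Steps

**Proposition 1.** If $\Delta J=o(N)$, then $F=(W/(W-1))^{N+o(N)}$. This includes the choice $\Delta J=\frac1N\sum_i\bar\omega_i\sigma_i^2$ of [1].

*Proof.* Here $q_i\to1$ uniformly, so $\mu\sim N$, and Theorem 2 applies. ∎

For comparison, remove the threshold and let every terminal contend in every slot. Each terminal then delivers with probability $\Theta(e^{-\beta N})$ independently of its error, so the UoI is $\Theta(e^{\beta N})$. A threshold with a small step does not improve this exponent.

### B. The Critical Step

**Proposition 2.** If $\Delta J\ge2\ln N\cdot\max_i\bar\omega_i\sigma_i^2/\pi_i$, then $F=N^{1+o(1)}$.

For identical terminals with $\pi_i=K/N$, let $\Delta J=\chi\Delta J_{\rm c}$, where $\chi>0$ is fixed and $\Delta J_{\rm c}=2(N/K)\bar\omega\sigma^2\ln N$. Then
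$$\ln F\sim\begin{cases}\dfrac{\beta N^{1-\chi}}{\sqrt{\pi\chi\ln N}},&0<\chi<1,\\[2mm] \ln N,&\chi\ge1.\end{cases}$$

*Proof.* In the first statement $q_i\le1/N$, so $\mu\le1$ and Theorem 1 applies. This also covers $\chi\ge1$. For $\chi<1$,
$$\mu=N\,\mathrm P\{|Z|>\sqrt{2\chi\ln N}\}\sim N^{1-\chi}/\sqrt{\pi\chi\ln N},$$
and Theorem 2 applies. ∎

The first choice needs only the static parameters of the terminals. It leaves the index, the backoff rule and the feedback unchanged.

### C. Numerical Values

For identical terminals and $W=16$, the window favored in [1], Theorem 2 gives the following growth rates. They are evaluations of the formula, not simulations.

| $K\Delta J/(N\bar\omega\sigma^2)$ | $\to0$ | 1 | 4 | 9 |
|---|---|---|---|---|
| $\lim_N N^{-1}\ln F$ | 0.0645 | 0.0205 | 0.00294 | 0.000174 |

The exponential factor $(16/15)^N$ is about 25 at $N=50$ and about $4\times10^5$ at $N=200$. Good simulated performance in small networks is therefore compatible with these results.

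## VI. Conclusions

This paper determines how the threshold step governs the dynamic-threshold CSMA/CA scheme for UoI, for Gaussian sources and a fixed contention window. A small step leads to congestion collapse, whose exponent is $\ln\frac W{W-1}$ times the congestion level. A suitable step of order $N\ln N$ brings the same scheme within a factor $N^{o(1)}$ of centralized scheduling.

Some cases remain open. When $\beta\mu>\ln N$ but $\mu=O(\ln^3N)$, we have only the bounds of Theorem 1. For identical terminals, this is a range of steps of relative width $O(\ln\ln N/\ln N)$ below $\Delta J_{\rm c}$. We do not treat steps of larger order than $N\ln N$, or windows that grow with $N$. In particular, we do not determine whether some step achieves $O(N)$.

## Appendix A: Proof of Lemma 2

(a) Call a delivery *high* if $Y_{i,t}^2\ge r/4$. After a delivery in slot $t$, we have $|Y_{i,t'}|\le2\max_{t<j\le t'}|G_i(t,j)|$. By Kolmogorov's inequality, for small $c$, each gap between consecutive high deliveries of terminal $i$ exceeds $cr$ with conditional probability at least $1/2$.

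Apply (T1) to the indicators of these long gaps. If $m+1$ high deliveries occur before slot $n$, then at most $n/(cr)$ of the $m$ gaps are long. Hence $m/2\le2n/(cr)+2x$. A union bound and a sum over $i$ give (a).

(b) Consider a nonempty slot with $V_t>r$. If $B_t<0$, the threshold fails to rise with probability at most $Ke^{-\beta N}$.

If $B_t\ge0$, some active terminal has $Y_{i,t}^2\ge r/4$. Indeed, when $B_t\ge r/2$, every active terminal qualifies. When $B_t<r/2$, the terminal with the largest $|Y_{i,t}|$ has $Y_{i,t}^2>r$ and is active. By Lemma 1(a) and (b), the conditional probability of no rise is then at most $C$ times that of a high delivery.

Apply the first inequality of (T1) to the slots being counted, and the second to the slots with a high delivery. Part (a) completes the proof. ∎

## Appendix B: Proof of Lemma 3

Write $\tau=\tau(\rho)$. Work on the event in the hypothesis and on (T3) for $[t-\tau,t]$ with $x=\rho$. Since $\gamma\tau=o(\rho)$, the threshold is at least $\rho/5$ on this interval.

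Call terminal $i$ a *boundary terminal* if $|Y_{i,t}|\ge b_t-d$. As slot $t$ is empty, it satisfies $\big||Y_{i,t}|-b_t\big|\le d$. It has no delivery in $[t-\tau,t)$, since otherwise $|Y_{i,t}|\le\ell^{2/3}\sqrt\tau=o(\sqrt\rho)$. Its error therefore equals its free continuation from any slot of this interval.

Given the past at any such slot, $b_t$ has at most $2\tau+1$ possible values. By a union bound, we may treat $b_t$ as fixed when counting the free continuations that end in the *window* $\{y:\big||y|-b_t\big|\le d\}$.

**Case 1: $\rho\ge N^3$.** Here $d\le C\sqrt\rho/N$. The free continuations from $t-\tau$ are conditionally independent. By (T2), the mean number ending in the window is at most $CNd/\sqrt\tau\le C\ell^{3/4}$. The number reaches $k$ with probability at most $(C\ell^{3/4}/k)^k\le e^{-c\ell\ln\ell}$, as required.

**Case 2: $\rho<N^3$.** Put $u=\lfloor\rho/\ell^8\rfloor$. For slots $t'$ and $t'+j$ in $[t-u,t]$,
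$$|b_{t'+j}^+-b_{t'}^+|\le C\ell j/\sqrt\rho\le C\ell^{-3}\sqrt j. \tag{3}$$

*Step 1: in each slot $t'\in[t-u,t)$, fewer than $\ell^2$ terminals have $|Y_{i,t'}|>b_{t'}^+$.*

Suppose that at least $\ell^2$ terminals do. For each $j\ge1$, each of them independently satisfies
$$|Y_{i,t'}+G_i(t',t'+j)|>b_{t'}^++\sqrt j$$
with probability at least some $c_1>0$. W.o.p., at least $c_1\ell^2/2$ of them do so for every $j\le u$. By Lemma 1(c), w.o.p. every slot of $[t-u,t]$ with that many active terminals is jammed. Induction on $j$ and (3) now show that all slots from $t'$ to $t$ are jammed. This contradicts the emptiness of slot $t$.

*Step 2: terminals recently seen above the threshold.*

Define a grid by $j_0=\lceil d^2\rho^{2\delta}\rceil$ and $j_{v+1}=\lceil(1+\ell^{-8})j_v\rceil$, keeping the points $j_v\le u$. We have $j_0<u$ because $N>\rho^{1/3}$. The grid has $O(\ell^9)$ points, and each integer $j\in[j_0,u]$ has a grid point $j_v$ with $0\le j-j_v\le\ell^{-8}j$.

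Call terminal $i$ *exposed* if $|Y_{i,t-j_v}|>b_{t-j_v}^+$ for some $v$. The exposed set is known at slot $t-j_0$, and by Step 1 it has size at most $C\ell^{11}$. Condition at that slot, on any past for which this size bound holds. The number of exposed terminals whose free continuations end in the window is a sum of independent indicators. Its mean is at most
$$C\ell^{11}d/\sqrt{j_0}\le\rho^{-\delta/2}.$$

*Step 3: the other terminals.*

Consider an unexposed boundary terminal with $Y_{i,t}>0$. The negative case is symmetric. Its backward walk is $X_j=-G_i(t-j,t)=Y_{i,t-j}-Y_{i,t}$. At grid points, (3) gives $X_{j_v}\le2d+C\ell^{-3}\sqrt{j_v}$. Using (T3) between the grid points and for $j<j_0$, we obtain
$$X_j\le\ell\sqrt{j_0}+\phi_j\quad\text{for all }j\le u,\qquad\text{where }\phi_j=C\ell^{-3}\sqrt j. \tag{4}$$

Since $\|\phi\|^2\le C\ell^{-5}$, the likelihood ratio in (T4) exceeds 2 with probability at most $e^{-c\ell^5}$ under either law. The probability of (4) is therefore at most
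$$2\,\mathrm P\Big\{\max_{j\le u}X_j\le\ell\sqrt{j_0}\Big\}+e^{-c\ell^5}\le C\ell\sqrt{j_0/u}.$$
For the last inequality, embed $X$ in a Brownian motion and use the reflection principle. W.o.p. the continuous maximum exceeds the discrete one by at most $\ell$.

Event (4) depends only on the increments of terminal $i$ in $[t-u,t)$. Given these and the state at $t-\tau$, the increments in $[t-\tau,t-u)$ put the free continuation in the window with probability at most $Cd/\sqrt\tau$. Given the state at $t-\tau$, the resulting joint events are independent across terminals. Their total mean is at most
$$CN\ell\sqrt{\frac{j_0}u}\,\frac d{\sqrt\tau}\le C\ell^6\Big(N\rho^{3\delta-1}+\frac{\rho^\delta}N\Big)\le\rho^{-\delta/2},$$
where we used $\rho^{1/3}<N\le\rho^{1-10\delta}$.

Each of the counts in Steps 2 and 3 reaches $k/2$ with probability at most $\rho^{-\delta k/4}$. Since $k\to\infty$, the lemma follows. ∎

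## Appendix C: Proof of Lemma 4

Put $h=\lfloor\rho^\delta\rfloor$. W.o.p., the following all hold on $[t,t+3\rho/\gamma]$:

- Lemma 3 at every slot, and (T3) with $x=\rho$.
- Lemma 2(a), started at $t$, with $r=\rho/2$ and $x=\ell^2$.
- Every subinterval with $m$ deliveries has at most $C\rho^{\delta/2}(m+\ell^2)$ slots with $1\le M\le k$.

The last property follows from Lemma 1(b), (T1) and $e^{\beta k}\le C\rho^{\delta/2}$.

Let $t_1\in[t,t+2\rho/\gamma]$ be an empty slot with $\rho/2<B_{t_1}\le3\rho$. In the next $h$ slots, $b$ changes by $o(1)$, and each $|Y_i|$ grows by at most $\ell\sqrt h=o(\rho^\delta)$. By the definition of $d$, only the terminals with $|Y_{i,t_1}|\ge b_{t_1}-d$ can be active. There are at most $k$ of them, and each can deliver at most once. So at most $C\rho^{\delta/2}(k+\ell^2)<h$ of these slots are nonempty, and another empty slot occurs within $h$ slots.

Repeat this argument from $t$ for as long as the threshold at the empty slots stays in $(\rho/2,3\rho]$, up to time $t+2\rho/\gamma$. During this period, $M\le k$ and $B\ge\rho/2-\gamma h\ge\rho/4$. Every delivery therefore has $Y_i^2\ge\rho/8$. Among the first $j$ slots, the number of nonempty ones is at most
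$$C\rho^{\delta/2}N(j/\rho+\ell^2)\le\rho^{-\delta}(j+\rho).$$
Every empty slot lowers the threshold, so
$$B_{t+j}\le2\rho-\gamma j+2\gamma\rho^{-\delta}(j+\rho)\le2.1\rho-0.9\gamma j.$$
The threshold thus never exceeds $3\rho$, and this bound is below $\rho/2$ for $j\ge1.9\rho/\gamma$. Since $h=o(\rho/\gamma)$, the period ends at an empty slot with $B\le\rho/2$ by time $t+2\rho/\gamma$. ∎

## Appendix D: Proof of Lemma 5

Apply Lemma 2(b) with $r=R/2$ and $x=\ln^2R$. For $t\le t_*$, the number of slots before $t$ without a rise is at most
$$T_0+CN^{-\epsilon}t+CN\ln^2R.$$
The last term is $o(T_0)$, and $B_0\ge-\gamma T_0$. This proves (a). It also proves (c) for the slots up to $t_*$. If $t_*=\infty$ or $V_{t_*}\le R/2$, we are done.

Otherwise, $t_0=t_*$ is an empty slot with $B_{t_0}>R/4$. Let $\rho_0$ be the power of two with $\rho_0\le B_{t_0}<2\rho_0$, so that $\rho_0>R/8$. From $B_{t_0}\le R+\gamma t_0\le2\gamma t_0$ and (a),
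$$\tau(\rho_0)\le\rho_0/(2\gamma)\le t_0\le C\rho_0/\gamma.$$
We may thus apply Lemma 4 at $t_0$, by a union bound over powers of two $\rho>R/8$ and slots $\tau(\rho)\le t\le C\rho/\gamma$.

Put $\rho_j=4^{-j}\rho_0$, and let $t_{j+1}$ be the first empty slot after $t_j$ with $B\le\rho_j/2$. If the conclusion of Lemma 4 holds at $t_j$, then
$$\rho_{j+1}\le B_{t_{j+1}}\le2\rho_{j+1},\qquad \tau(\rho_{j+1})\le\rho_j/(2\gamma)\le t_{j+1}-t_j\le2\rho_j/\gamma.$$
To obtain the conclusion at $t_{j+1}$, restart the process at the stopping time $t_j$. Apply Lemma 4 at level $\rho_{j+1}$, with a union bound over the possible values of $t_{j+1}-t_j$.

Stop at the first $j$ with $B_{t_j}\le R/4$, where $V_{t_j}\le R/2$. The levels used form a geometric sequence above $R/8$, so all steps succeed w.o.p. in $R$. Their total duration is at most $3\rho_0/\gamma\le6t_*$, which proves (b).

A step with $\rho_j>4R'$ has $B>R'$ throughout. The other steps last at most $CR'/\gamma$ slots in total. This proves (c). ∎

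## Appendix E: Proof of Lemma 6

First, both $\gamma$ and $1/\gamma$ are at most $R^{o(1)}$, uniformly for $R\ge R_*$. For $\gamma>1$, this follows from (A3). For $\gamma\le1$, we have $\mu\ge cN$, so $\ln R\ge cN$, while $1/\gamma\le N^{O(1)}$.

Put $\zeta=N^{-\min(\epsilon,\alpha)/4}$. Work on the event of Lemma 5 and on (T3) for $[T,T+R]$. Suppose that $t_*>T+R$. Then all slots of $[T,T+R]$ are nonempty, and Lemma 5(a) gives $b_t^-\ge(1-\zeta)\sqrt{\gamma T}$ there. Also $\sqrt R\ln R\le\zeta\sqrt{\gamma T}$. So only the terminals in
$$\mathcal S=\big\{i:|Y_{i,T}|\ge(1-2\zeta)\sqrt{\gamma T}\big\}$$
can be active in this interval, and each delivers at most once.

We bound the size of $\mathcal S$ without conditioning on the preceding events. Let $f:\mathbb R^N\to\mathbb R$ be a bounded function of $(|y_i|)_i$ that is nondecreasing in each argument. By (T2), $f_t(y)=\mathrm Ef(y+G(t,T))$ has the same property. A delivery replaces a coordinate by zero, so $f_t(Y_t)$ is a supermartingale. Hence
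$$\mathrm Ef(Y_T)\le\mathrm Ef(Y_0+G(0,T)).$$
Since $|Y_{i,0}|\le\sqrt R\le\zeta\sqrt{\gamma T}$, the size of $\mathcal S$ is stochastically dominated by a sum of independent indicators with means
$$\mathrm P\{s_i|Z|\ge(1-3\zeta)\sqrt\gamma\}\le q_ie^{C\zeta(1+\gamma)}=(1+o(1))q_i.$$
Here we used that the Gaussian hazard rate at $z\ge0$ is at most $1+z$.

Let $m=(1-\epsilon/3)\beta^{-1}\ln R$. Then $m\ge(1+\epsilon/3)\mu$. The Chernoff bound gives $\mathrm P\{|\mathcal S|\ge m\}\le R^{-2a}$ for some $a>0$ that depends only on $\epsilon$ and $W$.

If $|\mathcal S|<m$, Lemma 1(b) shows that the conditional delivery probabilities over $[T,T+R]$ sum to at least $cRe^{-\beta m}=cR^{\epsilon/3}$. There are at most $m=O(\ln R)$ deliveries. By (T1) with $x=\ln^2R$, this combination is excluded w.o.p.

Thus $t_*\le T+R\le2T$ except with probability $R^{-a}$, and Lemma 5(b) gives $\theta\le14T$. ∎

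## Appendix F: Proof of Lemma 7

Draw the mini-slot choices and channel states of all terminals in advance, whether or not they are active. Let $\lambda=C_1\sqrt{\ln N}$ and $L=\lceil C_1\ln N\rceil$. Choose $C_1$ large enough that:

- $\lambda^2\ge\gamma$;
- $N^5K(1+L)e^{-\beta L}\le1/4$;
- with probability at least $1-N^{-2}$, a given terminal satisfies $|G_i(t,t')|\le\lambda\sqrt{t'-t}$ for all $0\le t<t'\le N^5$.

*Step 1: choice of the seeds.*

Condition on the deliveries and the threshold update of slot 0, and put $y_i=(1-D_{i,0})Y_{i,0}$. By symmetry, assume $y_i\ge0$. If at least $L$ terminals have $y_i>b_0$, call $L$ of them *seeds* and put $n=1$. Otherwise, choose $L$ seeds with $y_i\le b_0$ and put
$$n=\max\{1,\lfloor b_0^2/(100\lambda^2)\rfloor\}.$$
In both cases, $n\le N^2$ and $b_t\le2N$ for $t\le n$.

Consider an auxiliary system in which the seeds are silent in slots $1,\dots,n-1$. Condition on all randomness before slot $n$ except the increments of the seeds. This fixes the auxiliary thresholds $b_0,\dots,b_n$, and the errors of the other terminals at slot $n$. The true system agrees with the auxiliary one up to slot $n$ if no seed is active in slots $1,\dots,n-1$.

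*Step 2: the seeds cross the threshold together.*

For a seed with $y=y_i$, define a target path by $g_0=y$ and
$$g_t=\begin{cases}b_t-(1-t/n)(b_0-y)-3\lambda\sqrt{\min(t,n-t)},&0<t<n,\\ b_n+\max(y-b_0,0)+5\lambda\sqrt{t-n+1},&n\le t\le N^5.\end{cases}$$

If $n=1$, then $|g_1-g_0|\le C\lambda$. If $n\ge2$, then
$$|b_t-b_0|\le b_0/10,\qquad |b_{t+1}-b_t|\le\gamma/b_0,\qquad 100\lambda^2\le b_0^2/n\le200\lambda^2 .$$
In either case, each square-root term contributes $O(\lambda^2\ln N)$ to $\|g-y\|^2$, and the other terms contribute $O(\lambda^2)$. Hence $\|g-y\|^2\le C\ln^2N$.

Let $E$ be the symmetric set of paths $z$ with
$$|z_t|\le\lambda\sqrt{\min(t,|t-n|)}+1\qquad\text{for all }t\le N^5.$$
A free walk from zero lies in $E$ with probability at least $\mathrm P\{|G_i(0,n)|\le1\}-N^{-2}\ge c/N$. By (T4) and independence, the event
$$\mathcal E=\{y_i+G_i(0,\cdot)-g\in E\text{ for every seed }i\}$$
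has probability at least $e^{-C\ln^3N}$.

On $\mathcal E$, for $0<t<n$, the free path of each seed lies between $-b_0/2-1$ and $b_t-2\lambda+1$. Its absolute value is below $b_t^-$, so the seed is inactive. For $n\le t\le N^5$, the free path is at least $b_n+3\lambda\sqrt{t-n+1}$. This exceeds the true value of $b_t^+$, because always
$$b_t^+\le(1+\kappa/N)\big(b_n+\sqrt{\gamma(t-n)}\big). \tag{5}$$

By Lemma 1(c), with probability at least $3/4$, the choices drawn for the seeds would jam every slot of $[n,N^5]$. On this event and $\mathcal E$, induction shows that all these slots are jammed.

*Step 3: the other terminals sustain the jam.*

Cover the integers of $[N^4,H]$ by $O(N^3)$ intervals $[j,(1+N^{-2})j]$ with integer $j\ge N^4$. When $t-n$ lies in such an interval, (5) gives
$$b_t^+\le\sqrt j\,(\sqrt\gamma+N^{-1}\ln N).$$

The free continuation of a non-seed from slot $n$ stays above this level in absolute value if two conditions hold. Its absolute value at slot $n+j$ must exceed $\sqrt j(\sqrt\gamma+2N^{-1}\ln N)$, and it must move by less than $\sqrt jN^{-1}\ln N$ during the interval. By (T2) and the Gaussian maximal inequality, this has probability at least $q_i-CN^{-1}\ln N$, whatever its starting point.

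These events are independent across non-seeds, with total mean at least $\mu-C\ln N$. Except with probability $CN^3e^{-c\mu}=o(1)$, every interval therefore has at least $(1-\epsilon/4)\mu$ such terminals. By Lemma 1(c), their choices would jam every slot of $[N^5,H]$, except with probability at most
$$HK(1+N)e^{-(1-\epsilon/4)\beta\mu}=o(1).$$

Given the conditioning in Step 1, the events of this step and the event about the choices of the seeds are jointly independent of $\mathcal E$. Together they have probability at least $1/2$. On their intersection with $\mathcal E$, induction shows that there is no delivery from slot $n$ through slot $H$. All these terminals therefore follow their free continuations, and every slot of $[n,H]$ is jammed. ∎
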